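# Zero-Regret Self-Selection in Crowdsourcing Contests: A Characterization by Rent Dissipation

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourcing platforms advise workers on which contests to enter, and good advice leaves no worker wishing she had gone elsewhere. We determine the contest rules under which such advice always exists. Workers have arbitrary contest-specific values and linear costs, may enter several contests, and may randomize their bids. Each contest awards one prize by an anonymous, monotone, scale-invariant rule that ignores idle entrants and lets an overwhelming bid win.

With at least three contests, we prove that a zero-regret outcome is guaranteed if and only if every rule is *dissipative*, meaning that two equally strong entrants compete away the whole prize. Under dissipative rules, deferred acceptance finds such an outcome in polynomial time. A single non-dissipative rule admits a three-worker counterexample, whichever equilibria are played inside the contests. For Tullock contests with one returns-to-scale exponent $R$ per contest, the threshold is exactly $R=2$, and the worst-case relative regret is of order $2-R$ for $3/2\le R<2$. Finally, if the platform may close some of its $m$ dissipative contests, it can combine zero regret with an $\Omega(1/\log m)$ fraction of the optimal total bid. This order is best possible.

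## 1 Introduction

A crowdsourcing platform runs many contests at once, and its workers decide for themselves where to compete. What a worker earns in a contest depends on who else turns up. A recommendation is therefore credible only if it has zero *regret*: given everyone else's choices, no worker would gain by choosing differently.

Thach, Chan, Parkes and Lakhani [25] model this as a two-stage game of *self-selection in Tullock contests* (SSTC). They seek recommendations with low regret and high overall effort, and they leave open whether zero-regret outcomes exist in general. A platform cannot choose its workers, but it does choose how its contests are judged. This suggests the following question.

> *Under which contest rules can a platform promise zero-regret recommendations to every population of workers?*

**Existing Efforts and Their Limits.** The existence results for SSTC restrict the population. In [4, 5], workers agree on the value of each prize. In [25], each worker values all contests equally, and production and costs are linear. All three have each worker enter a single contest. For heterogeneous workers, [25] gives heuristics without guarantees. It also singles out increasing returns to effort as a difficult regime, because pure effort equilibria can then be hard to find [15].

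**Our Approach.** We leave the population unrestricted and classify the rules. Once workers may randomize their bids, strong increasing returns turn out to be the tractable regime.

The deciding quantity is the payoff of two equally strong rivals. If it is zero, each contest has an equilibrium in which at most one worker profits, and self-selection becomes a matching market. If it is positive, a weak worker cares which stronger rival she meets, and three workers can chase each other in a cycle. To prove this for a general rule, whose equilibria have no closed form, we show that two-entrant payoffs are unique and are given by the derivative of a concave function.

**Contributions.** Section 2 defines the rules that we consider, which we call *formats*. Our main result is the following.

**Theorem 1.** *Fix the formats of $m\ge3$ contests. Every self-selection game with these formats has a zero-regret outcome under some choice of second-stage equilibria if and only if all $m$ formats are dissipative.*

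The theorem and its consequences come in four parts.

1. For dissipative formats, a polynomial-time algorithm finds a zero-regret outcome for arbitrary values, linear costs and demands (Theorem 2).
2. If the platform may also close contests, the algorithm secures an $\Omega(1/\log m)$ fraction of the optimal total bid. No method has a better worst-case order (Theorem 3).
3. One non-dissipative format suffices for a counterexample with three workers (Theorem 4).
4. For Tullock contests with one exponent per contest, zero regret is guaranteed exactly when all exponents are at least 2. Just below the threshold, the unavoidable regret grows linearly (Theorem 5). In particular, the existence question of [25] has a negative answer in general.

**Outline.** Section 2 sets up the model. Section 3 treats dissipative formats, and Section 4 treats all others. Section 5 discusses related work and Section 6 concludes. Appendix A contains the complete proofs.

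## 2 Preliminaries

### 2.1 Contest Formats

**Definition 1.** A *format* assigns to every finite vector $b$ of nonnegative bids a vector $p(b)$ of winning probabilities summing to one. The map is Borel measurable and satisfies four conditions.

- **(F1)** Permuting the bids permutes the probabilities, and $p(\lambda b)=p(b)$ for $\lambda>0$.
- **(F2)** $p_i(b)$ is nonincreasing in $b_k$ for $k\ne i$.
- **(F3)** If some bid is positive, zero bidders never win, and deleting them changes no other probability.
- **(F4)** The function $G(z)=p_1(z,1)$ tends to $1$ as $z\to\infty$.

Examples include the all-pay auction and the *Tullock format* $p_i=b_i^R/\sum_k b_k^R$ with exponent $R>0$. So is any rule in which the largest $b_i\xi_i$ wins, for i.i.d. positive atomless noise $\xi_i$.

The function $G$ is nondecreasing and satisfies $G(z)+G(1/z)=1$. Lowering all other bids to zero shows that

$$p_i(b)\le G(b_i/b_k)\qquad\text{whenever } k\neq i \text{ and } b_k>0. \tag{1}$$

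Entrant $i$ has a *value* $v_i>0$ and a *reach* $w_i>0$. Bidding $b_i$ costs her $v_ib_i/w_i$, so her reach is the bid whose cost equals the prize. Her *rent* is $\mathbb E[p_i(b)-b_i/w_i]$, and her payoff is $v_i$ times her rent.

Equilibria may be mixed. Equilibrium rents are nonnegative, since a zero bid is free, and they sum to at most one. A lone entrant bids zero and has rent one.

**Definition 2.** A format is *dissipative* if the contest between two entrants of equal reach has an equilibrium in which both rents are zero.

The all-pay auction is dissipative, by the equilibrium with uniform bids. For Tullock formats we use the following known facts.

**Proposition 1.** *Consider the Tullock format with exponent $R$.*

*(a) [2, 3, 9] If $R\ge2$, the format is dissipative.*

*(b) [22, 26] If $R<2$, every two-entrant contest has an equilibrium. Let an entrant have reach $w$ and her rival reach $zw$. If $1+\min(z,1/z)^R\ge R$, there is a pure equilibrium in which she wins with probability $s=1/(1+z^R)$, bids $Rws(1-s)$, and has rent $s(1-R+Rs)$.*

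### 2.2 Self-Selection in Contests

There are $n\ge2$ workers and $m$ contests, each with its own format. Worker $i$ has value $v_{ij}>0$ and reach $w_{ij}>0$ in contest $j$, and a *demand* $k_i\in\{1,\dots,m\}$. We write $\bar v_i=\max_j v_{ij}$.

In the first stage, each worker selects a set $a_i$ of $k_i$ contests. We call $\mathbf a=(a_1,\dots,a_n)$ an *outcome*. In the second stage, the entrants of each contest observe one another and bid.

A *continuation* specifies, for every outcome, an equilibrium of every contest. Given a continuation, $u_i(\mathbf a)$ is the sum of worker $i$'s payoffs, and her *regret* is

$$\mathrm{rgt}_i(\mathbf a)=\max_{a_i'}u_i(a_i',\mathbf a_{-i})-u_i(\mathbf a).$$

An outcome has *zero regret* if all regrets vanish. Together with its continuation, it is then a subgame-perfect equilibrium with pure contest choices.

In the SSTC model of [25], effort $e$ produces $q_{ij}e^{r_{ij}}$ and costs $c_{ij}e^{d_{ij}}$. Suppose that the ratio $R_j=r_{ij}/d_{ij}$ is common to the workers in contest $j$. The substitution $b=q_{ij}^{1/R_j}e^{d_{ij}}$ then gives the Tullock format with exponent $R_j$ and reach

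$$w_{ij}=v_{ij}\,q_{ij}^{1/R_j}/c_{ij}.$$

Our model thus contains all such SSTC games, with arbitrary $v_{ij},q_{ij},c_{ij},d_{ij}$ and $k_i$.

### 2.3 Platform Objective

The *overall effort* $OE(\mathbf a)$ is the expected sum of all bids. This is the objective of [25] when $q_{ij}=d_{ij}=1$. Let $\mathrm{OPT}$ be the supremum of $OE$ over all outcomes and all second-stage equilibria, with no constraint on regret.

## 3 DARC: Deferred Acceptance for Recommending Contests

Throughout this section, all formats are dissipative. We start from a construction due to Alcalde and Dahm [2], which we prove in the appendix under our axioms.

**Lemma 1.** *A dissipative contest whose entrants have reaches $w_1\ge w_2\ge\cdots$ has an equilibrium in which entrant 1 has rent $1-w_2/w_1$ and all others have rent zero. Its expected total bid is at least $w_2/2$.*

Playing these equilibria everywhere defines the *all-pay continuation*. Under it, a worker whose strongest rival in contest $j$ has reach $\pi$ receives

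$$g_{ij}(\pi)=v_{ij}\,(1-\pi/w_{ij})_+, \tag{2}$$

where $\pi=0$ if she has no rival. The strongest rival's reach therefore acts as a price.

An *offer* is a triple $(i,j,\pi)$ with $\pi\in\{0,w_{1j},\dots,w_{nj}\}$ and $\pi\le w_{ij}$. Its *worth* is $g_{ij}(\pi)$. Worker $i$ ranks her offers by worth, with ties broken in a fixed way. Contest $j$ prefers a higher price $\pi$, then a higher reach $w_{ij}$, then a lower worker index. A worker *leads* a contest while it holds her offer.

> **Algorithm 1 (DARC).**
> 1. Initially, no contest holds an offer.
> 2. While some worker $i$ leads fewer than $k_i$ contests and has an unmade offer to a contest that she does not lead:
>    - she makes her best such offer;
>    - the contest keeps the best offer that it has received so far.
> 3. Each worker $i$ enters the contests that she leads, together with arbitrary further contests up to a total of $k_i$.

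### 3.1 Zero-Regret Workers

**Theorem 2.** *If all formats are dissipative, DARC stops after at most $nm(n+1)$ offers. For every choice in Step 3, its outcome has zero regret under the all-pay continuation.*

*Proof Sketch.* A worker with unused demand has been outbid in every contest that she does not lead. Placing her there in Step 3 cannot push the leader's payoff below the worth of the held offer. Any profitable entry corresponds to an offer that the contest would have accepted. Hence that offer was never made, and the worker prefers everything she holds. ∎

The algorithm uses only arithmetic operations and comparisons on values and reaches. It never needs the equilibrium bid distributions.

### 3.2 Platform Optimality

Advice alone guarantees no effort. With $m$ identical unit-demand workers and $m$ identical contests, every zero-regret outcome leaves each worker alone, and nobody bids.

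We therefore let the platform *open* only a subset of $m'\ge1$ contests, the same for all workers. Demands become $\min(k_i,m')$, while $\mathrm{OPT}$ still refers to all $m$ contests. Let $H_m=\sum_{t\le m}1/t$.

**Theorem 3.** *Suppose that all formats are dissipative.*

*(a) In polynomial time, one can find a set of open contests and an outcome that, under the all-pay continuation, has zero regret and $OE\ge \mathrm{OPT}/(18H_m)$.*

*(b) For every $m$, there is a game in which every zero-regret outcome has $OE\le48\,\mathrm{OPT}/H_m$, for every open set and every continuation.*

*Proof Sketch.* Effort in a contest is governed by the second-highest reach. We open $\nu$ contests that can each be given two workers of reach at least a threshold $\tau$. Leading uses up at most half of these $2\nu$ places, and Step 3 lets us put the remaining ones where we like. The best threshold loses a harmonic factor. ∎

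## 4 Rent Dissipation Is Necessary

### 4.1 Two-Entrant Contests

The next lemma needs no continuity or concavity of the format.

**Lemma 2.** *Suppose that every two-entrant contest in a given format has an equilibrium. Then there is a continuously differentiable function $h$ on $(0,\infty)$ with the following property. In every equilibrium, an entrant whose rival has $z$ times her reach wins with probability $h(z)$ and has rent*

$$\varphi(z)=(zh(z))'.$$

*The function $\varphi$ is continuous and nonincreasing, with limit $1$ at zero and limit $0$ at infinity. Moreover, $h(1)=1/2$ and*

$$\varphi(1/z)=1-h(z)+zh'(z). \tag{3}$$

Such a format is dissipative exactly when $\varphi(1)=0$.

### 4.2 A Three-Worker Obstruction

For $x,y>1$, define

$$\Delta(x,y)=\min\Big\{\varphi(y),\ \ \varphi(x)-\varphi(xy),\ \ \varphi\big(\tfrac1{xy}\big)-\varphi\big(\tfrac1y\big)\Big\}.$$

Consider three workers with reaches $1<x<xy$. Then $\Delta>0$ says that the middle worker profits against the strongest, and that the other two each strictly prefer their weaker opponent.

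**Lemma 3.** *In the setting of Lemma 2, if $\varphi(1)>0$, then $\Delta(x,y)>0$ for some $x,y>1$.*

**Theorem 4.** *Suppose that $m\ge3$ and that some contest $X$ has a non-dissipative format. Then there is a game with three unit-demand workers that has no zero-regret outcome under any continuation.*

*More precisely, suppose that Lemma 2 applies to $X$ and that $\Delta=\Delta(x,y)>0$. Then the game can be chosen so that, under every continuation, every outcome has a worker with $\mathrm{rgt}_i\ge\Delta\bar v_i/3$.*

*Proof Sketch.* Worker $A$ wants to be in $X$ exactly when $B$ occupies her favorite contest. The strongest worker $C$ is willing to face $B$ in $X$, but not $A$. The weakest worker $B$ is willing to face $A$ in $X$, but not $C$. No outcome satisfies all three. ∎

Theorems 2 and 4 together prove Theorem 1.

### 4.3 The Tullock Threshold

**Theorem 5.** *Consider games in which every contest has a Tullock format.*

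*(a) For $m\ge3$, the exponents $R_1,\dots,R_m$ guarantee a zero-regret outcome if and only if all of them are at least 2.*

*(b) If $m\ge3$ and some exponent is $R<2$, there is a three-worker unit-demand game in which, under every continuation, every outcome has a worker with $\mathrm{rgt}_i\ge(2-R)\bar v_i/84$.*

*(c) If all exponents are at least $R\in[3/2,2)$, there is a continuation under which the outcome of DARC satisfies $\mathrm{rgt}_i\le\frac34(2-R)k_i\bar v_i$ for every worker.*

## 5 Related Work

**Self-Selection in Contests.** The two-stage model and the existence question come from [25]. Table 1 compares the guarantees. Contest choice has also been studied for all-pay auctions [8, 16] and for competing designers with symmetric contestants [7].

| | Values | Technology | Demands | Result |
|---|---|---|---|---|
| [4, 5] | $v_j$ | linear or concave production | $k_i=1$ | partial characterizations |
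| [25] | $v_i$ | lottery, unit costs | $k_i=1$ | existence and algorithm |
| This paper | $v_{ij}$ | any formats, any linear costs | arbitrary | existence guaranteed iff dissipative ($m\ge3$), and algorithm |

*Table 1: Theoretical results on self-selection.*

**Rent Dissipation.** Full dissipation in decisive Tullock contests goes back to Baye, Kovenock and de Vries [3]. It was developed by Alcalde and Dahm [2] and by Ewerhart [9, 10]. Lemma 1 is the construction of [2].

Two-entrant contests are strategically zero-sum in the sense of Moulin and Vial [21]. Uniqueness results are known for Tullock contests [11], for contests with small noise [10], and for contests with a strict pure equilibrium [24]. Malueg and Yates [19] use scale invariance to compute pure equilibria. Lemma 2 combines the zero-sum structure with scale invariance to cover mixed equilibria of general formats.

**Matching and Congestion Games.** DARC is deferred acceptance [12] with prices, as in [6, 17] and in matching with contracts [18]. The additional point here is that the true payoffs depend on the losers who actually enter, and that these losers can be placed harmlessly. Cycles among three weighted players appear in Milchtaich [20], and [1] connects congestion games with matching. Theorem 1 is in the spirit of the classification of congestion cost functions by Harks and Klimm [14]. The threshold argument in Theorem 3 follows envy-free pricing [13], and the idea of limiting supply appears in [23].

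## 6 Conclusion

Whether a platform with at least three contests can always give zero-regret advice is decided by the contest between two equal rivals. If they compete away the prize, deferred acceptance serves every population. Otherwise, three workers can defeat all advice.

**Limitations and Future Work.** The positive results allow mixed bids and use a particular continuation, while the negative results hold for all continuations. In the notation of [25], the positive results require $r_{ij}/d_{ij}$ to be common within each contest. We do not know whether Theorem 2 survives worker-specific ratios that are all at least 2.

Our counterexamples use worker-specific costs and three contests. They do not classify the subdomain $w_{ij}=v_{ij}$ or the case $m=2$. Formats with several prizes are a natural next step.

## A Supplementary Material: Missing Proofs

We repeatedly use one consequence of nonnegative rents. If $P_k$ is entrant $k$'s equilibrium winning probability, then

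$$\mathbb E\,b_k\le w_kP_k. \tag{4}$$

### Proof of Lemma 1

Take a zero-rent equilibrium between two entrants of reach 1. Their mean bids sum to 1, so one of them uses a distribution $\mu$ of mean at most $1/2$. This distribution has no atom at zero, since otherwise a tiny bid would give the opponent positive rent. The opponent cannot profit from any bid, so

$$F(b):=\int G(b/s)\,d\mu(s)\le b\qquad\text{for all } b\ge0. \tag{5}$$

By symmetry, $\int F\,d\mu=1/2$. Hence $\mu$ has mean exactly $1/2$, and equality holds in (5) for $\mu$-almost every $b$.

Put $z=w_2/w_1$, and let $s,s'$ be independent draws from $\mu$. Entrant 1 bids $w_2s$. Entrant 2 bids $w_2s'$ with probability $z$ and zero otherwise. Everyone else bids zero.

By (1) and (5), an entrant $k\ge2$ who bids $b$ wins with probability at most $F(b/w_2)\le b/w_k$. Her rent is therefore at most zero, and her prescribed strategy attains zero.

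If entrant 1 bids $b>0$, her rent is

$$1-z+zF(b/w_2)-b/w_1\le1-z,$$

with equality almost surely under her prescribed strategy. A zero bid also gives her at most $1-z$. The profile is thus an equilibrium, and its expected total bid is $(1+z)w_2/2$. ∎

### Proof of Theorem 2

There are at most $nm(n+1)$ offers, and none is made twice. Consider the final state. Let $\pi_j$ be the price of the offer held by contest $j$, and let $f_j\ge\pi_j$ be the reach of its leader. Set both to zero if $j$ has no leader. Call worker $i$ *full* if she leads $k_i$ contests.

**Claim 1.** *Every entrant of $j$ other than its leader has reach at most $\pi_j$.*

Such an entrant $i$ is not full. Since the loop has ended, she has made the offer $(i,j,w_{ij})$. The contest holds the best offer it received, so $\pi_j\ge w_{ij}$. This proves the claim, and it also shows that a contest without a leader is empty.

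By Claim 1 and (2), each leader's payoff is at least the worth of her held offer. Also, a worker $i$ who did not enter $j$ would receive exactly $g_{ij}(f_j)$ by entering.

**Claim 2.** *If $i$ did not enter $j$, then $g_{ij}(f_j)$ is at most her payoff in each contest that she entered.*

We may assume that $g_{ij}(f_j)>0$, that is, $w_{ij}>f_j$. Then $o'=(i,j,f_j)$ is an offer. It outranks any offer held by $j$, because its price is at least as high and its worker has greater reach. So $o'$ was never made, and therefore $i$ is full.

Let $o$ be the worst of her $k_i$ held offers, and suppose that she ranks $o'$ above $o$. Her other $k_i-1$ held offers, together with $o'$, are then $k_i$ offers to distinct contests, all better than $o$.

Consider the moment just before she made $o$. Each of these $k_i$ offers was either already held or not yet made. In the first case she led its contest. In the second case she also led its contest, since otherwise she would not have chosen $o$. So she led $k_i$ contests at that moment, which contradicts the loop condition.

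Thus $o'$ is worth no more than any of her held offers, and Claim 2 follows.

Utility is additive across contests, and a payoff in one contest depends only on its entrants. Any deviation exchanges some entered contests for equally many others. By Claim 2, it cannot increase utility. ∎

### Proof of Theorem 3

Consider any equilibrium of a dissipative contest. Fix an entrant of reach $w$ and winning probability $P$, whose rivals all have reach at most $\tau$. By (4), her rivals' expected total bid is at most $\tau(1-P)$.

She could bid $ts$, with $t>0$ fixed and $s\sim\mu$. By (1) and (5), a rival who bids $b$ would then win with probability at most $b/t$. Hence

$$\text{her rent}\ \ge\ 1-\frac{\tau(1-P)}{t}-\frac{t}{2w}. \tag{6}$$

Apply (6) to the strongest entrant with $t=\tau=w_2$. Her rent is $P-\mathbb E b_1/w_1$, so $\mathbb E b_1\le w_2/2$. Adding her rivals' bids shows that, in every equilibrium,

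$$\text{expected total bid}\ \le\ \tfrac32 w_2. \tag{7}$$

Taking $t=\sqrt{2\tau w}$ in (6) instead gives

$$\text{her rent}\ \ge\ 1-\sqrt{2\tau/w}. \tag{8}$$

**Part (a).** A *$\tau$-packing* is a set of contests, each assigned two distinct workers whose reach there is at least $\tau$, such that worker $i$ is used at most $k_i$ times. For each $\tau\in\{w_{ij}\}$, greedily build a maximal $\tau$-packing $Q_\tau$.

Every $\tau$-packing $Q$ has $|Q|\le3|Q_\tau|$. Indeed, by maximality, each member of $Q$ either uses a contest of $Q_\tau$ or uses a worker whose demand $Q_\tau$ exhausts. At most $|Q_\tau|$ members are of the first kind, and at most $2|Q_\tau|$ are of the second.

Let $\Lambda=\max_\tau\tau|Q_\tau|$. Take any outcome, and list the second-highest reaches of its contests with at least two entrants as $\sigma_1\ge\sigma_2\ge\cdots$. The first $t$ of these contests give a $\sigma_t$-packing, so $t\sigma_t\le3\Lambda$. By (7),

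$$\mathrm{OPT}\le\tfrac92H_m\Lambda.$$

Now let $\tau$ attain $\Lambda$. Open the $\nu=|Q_\tau|$ contests of $Q_\tau$ and run DARC. Suppose that worker $i$ is used $t_i$ times in $Q_\tau$ and leads $\ell_i$ contests. Then

$$t_i\le\min(k_i,\nu),\qquad \sum_it_i=2\nu,\qquad \sum_i\ell_i\le\nu.$$

In Step 3, she can enter $(t_i-\ell_i)_+$ of her assigned contests that she does not lead. This gives at least $\nu$ such entries in total, and at most two per contest.

So at least $\nu/2$ contests contain a non-leader of reach at least $\tau$. By Claim 1, their second-highest reach is at least $\tau$. Lemma 1 now gives

$$OE\ge\nu\tau/4=\Lambda/4\ge\mathrm{OPT}/(18H_m).$$

The outcome has zero regret by Theorem 2.

**Part (b).** Take $2m$ unit-demand workers with $v_{ij}=w_{ij}=1/i$. Placing workers $2j-1$ and $2j$ in contest $j$ gives $\mathrm{OPT}\ge H_m/4$, by Lemma 1.

Open any $m'$ contests, put $\tau=1/(m'+1)$, and consider a zero-regret outcome under any continuation. Suppose that some contest has two entrants of reach greater than $8\tau$. Both are among the first $m'$ workers, so some open contest contains none of the first $m'$ workers.

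One of the two entrants has rent at most $1/2$. By (8), she would have rent greater than $1/2$ after moving to that contest. This contradicts zero regret.

Every second-highest reach is therefore at most $8\tau$. By (7), $OE\le12m'\tau<12\le48\,\mathrm{OPT}/H_m$. ∎

### Proof of Lemma 2

We first record a fact that is also needed for Theorem 4.

**Claim 3.** *For every format and every $\eta>0$, there is a $K$ with the following property. In any equilibrium with at most three entrants, an entrant whose reach is at least $K$ times that of each rival has rent at least $1-\eta$. Each rival then has rent at most $\eta$.*

Let $w$ be the largest reach of a rival. By (4) and Markov's inequality, all rival bids are at most $Lw$ with probability at least $1-1/L$. By (1), the bid $L^2w$ yields rent at least

$$1-1/L-2G(1/L)-L^2/K.$$

Choose $L$ large, using (F4), and then $K$ large. The last assertion holds because rents are nonnegative and sum to at most one. This proves the claim.

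Now consider two entrants with reaches $1/\alpha$ and $1/\beta$. For bid distributions $\mu_1,\mu_2$ with finite means $\bar\mu_1,\bar\mu_2$, let $P(\mu_1,\mu_2)$ be entrant 1's winning probability, and set

$$\Phi(\mu_1,\mu_2)=P(\mu_1,\mu_2)-\alpha\bar\mu_1+\beta\bar\mu_2.$$

Equilibrium strategies have finite means by (4). Up to terms that they do not control, entrant 1 maximizes $\Phi$ and entrant 2 minimizes it. Every equilibrium $(\mu_1^*,\mu_2^*)$ is therefore a saddle point, with value

$$V(\alpha,\beta)=\sup_{\mu_1}\inf_{\mu_2}\Phi=\inf_{\mu_2}\sup_{\mu_1}\Phi .$$

The first expression is a supremum of affine functions of $\alpha$, attained at $\mu_1^*$. So $V$ is convex in $\alpha$, with subgradient $-\bar\mu_1^*$. Likewise, the second expression shows that $V$ is concave in $\beta$, with supergradient $\bar\mu_2^*$.

Rescaling all bids shows that $V(\alpha,\beta)=h(\alpha/\beta)$ for some function $h$. The function $h(z)=V(z,1)$ is convex. The function $zh(z)=zV(1,1/z)$ is concave, being the perspective of a concave function.

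Convexity gives $h'_-\le h'_+$ for the one-sided derivatives. Concavity of $zh$ gives $h+zh'_-\ge h+zh'_+$. Hence $h$ is differentiable, and, being convex, it is continuously differentiable.

With $z=\alpha/\beta$, the subgradient and supergradient must equal the partial derivatives of $V$. This gives

$$\alpha\bar\mu_1^*=-zh'(z)=\beta\bar\mu_2^*.$$

The two cost terms in $\Phi$ cancel, so $P(\mu_1^*,\mu_2^*)=h(z)$.

Entrant 1 therefore has rent $h+zh'=\varphi(z)$. This is nonincreasing because $zh$ is concave. Entrant 2 has rent $1-h+zh'$, which equals $\varphi(1/z)$ by anonymity. This is (3), and at $z=1$ it gives $h(1)=1/2$. The limits of $\varphi$ follow from Claim 3. ∎

### Proof of Lemma 3

*Case 1: $\varphi$ has a zero.* Let $z_0>1$ be its least zero. The function $zh(z)$ is nondecreasing and equals $1/2$ at $z=1$. On $[z_0,\infty)$ it is a constant $\gamma$, which is therefore positive. By (3),

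$$\varphi(1/z)=1-2\gamma/z\qquad\text{for } z\ge z_0,$$

and this is strictly increasing in $z$.

Choose $x=y\in(\sqrt{z_0},z_0)$. Then $\varphi(x)>0=\varphi(x^2)$ and $\varphi(1/x^2)>\varphi(1/z_0)\ge\varphi(1/x)$. So $\Delta(x,y)>0$.

*Case 2: $\varphi$ is positive everywhere.* Since $\varphi(z)+\varphi(1/z)\le1$, we also have $\varphi<1$ everywhere. The sequence $\varphi(2^{-t})$ tends to 1 without reaching it. Hence $\varphi(2^{-t-1})>\varphi(2^{-t})$ for infinitely many positive integers $t$.

For large such $t$, we also have $\varphi(2^{t+1})<\varphi(2)$. Take $x=2$ and $y=2^t$. ∎

### Proof of Theorem 4

If some two-entrant contest in the format of $X$ has no equilibrium, give two of the workers those reaches in $X$. The resulting game has no continuation at all.

Otherwise Lemma 2 applies and $\varphi(1)>0$. By Lemma 3, it suffices to prove the quantitative statement. Note that $\Delta\le1$, and set

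$$\eta=\frac{\Delta}{12},\qquad \theta_B=\frac{\varphi(x)+\varphi(xy)}2,\qquad \theta_C=\frac{\varphi(1/y)+\varphi(1/(xy))}2 .$$

Both $\theta_B$ and $\theta_C$ lie in $[\Delta/2,1]$.

Pick two further contests $Y$ and $Z$, and a number $K$ that satisfies Claim 3 for both of their formats. The workers have the following (value, reach) pairs.

| Worker | $X$ | $Y$ | $Z$ | other contests |
|---|---|---|---|---|
| $A$ | $(1,x)$ | $(2,1)$ | $(\eta,1)$ | $(\eta,1)$ |
| $B$ | $(1,1)$ | $(\theta_B,K)$ | $(\eta,1)$ | $(\eta,1)$ |
| $C$ | $(1,xy)$ | $(\eta,1)$ | $(\theta_C,K)$ | $(\eta,1)$ |

Fix a continuation, and suppose that some outcome has $\mathrm{rgt}_i<\Delta\bar v_i/3$ for all $i$. The regrets of $B$ and $C$ are then below $\Delta/3$, and that of $A$ is below $2\Delta/3$.

By Claim 3, worker $B$ receives at least $\theta_B-\eta\ge5\Delta/12$ in $Y$, whoever else is there. Outside $X$ and $Y$, she receives at most $\Delta/12$. So $B$ is in $X$ or $Y$. In the same way, $C$ is in $X$ or $Z$.

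*Case 1: $B$ is in $X$.*

- Worker $A$ would be alone in $Y$ and receive 2, against at most 1 elsewhere. So $A$ is in $Y$.
- Worker $C$ then receives $\varphi(1/(xy))\ge\theta_C+\Delta/2$ in $X$, against $\theta_C$ in $Z$. So $C$ is in $X$.
- Worker $B$ now receives $\varphi(xy)$. In $Y$ she would receive at least $\theta_B-\eta\ge\varphi(xy)+5\Delta/12$. This is a contradiction.

*Case 2: $B$ is in $Y$.*

- In $X$, worker $A$ faces at most $C$ and receives at least $\varphi(y)\ge\Delta$. Elsewhere she receives at most $2\eta=\Delta/6$, by Claim 3. So $A$ is in $X$.
- Worker $C$ then receives $\varphi(1/y)\le\theta_C-\Delta/2$ in $X$, against $\theta_C$ in $Z$. So $C$ is in $Z$.
- Worker $B$ now receives $\theta_B$. In $X$ she would receive $\varphi(x)\ge\theta_B+\Delta/2$. This is again a contradiction. ∎

### Proof of Theorem 5

**Part (a).** For $R<2$, Proposition 1(b) and Lemma 2 give $\varphi(1)=(2-R)/4>0$. Together with Proposition 1(a), this shows that a Tullock format is dissipative exactly when $R\ge2$. Now apply Theorem 1.

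**Part (b).** Put $\epsilon=2-R$ and $x=y=e^{\epsilon/(4R)}$. For $z\in[x^{-2},x^2]$, let $t=R\ln z$, so that $|t|\le\epsilon/2<1$.

Since $1+e^{-\epsilon/2}\ge2-\epsilon/2\ge R$, the pure equilibrium of Proposition 1(b) exists on this range. Thus $\varphi=s(1-R+Rs)$ with $s=1/(1+e^t)$.

On this range $s\ge1/2-\epsilon/8$. Using $R\epsilon\le1$, we obtain

$$\frac{d\varphi}{ds}=1-R+2Rs\ge1-\frac{R\epsilon}4\ge\frac34,\qquad -\frac{ds}{dt}\ge\frac{e}{(1+e)^2}>0.196 .$$

Each of the two differences in $\Delta(x,y)$ spans an interval of $t$ of length $\epsilon/4$. Each is therefore at least $0.147\,\epsilon/4>\epsilon/28$. Also $\varphi(y)\ge\varphi(x)-\varphi(x^2)$. Hence $\Delta\ge\epsilon/28$, and Theorem 4 gives the bound.

**Part (c).** Contests with exponent at least 2 use the equilibria of Lemma 1. Consider a contest with exponent $\rho\in[R,2)$ and reaches $w_1\ge w_2\ge\cdots$. Entrants 1 and 2 play a two-entrant equilibrium, chosen pure when Proposition 1(b) provides one. All others bid zero. We check that this is an equilibrium.

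*Suppose that the condition of Proposition 1(b) fails.* The weaker entrant's rent vanishes at the boundary of that condition. By monotonicity of $\varphi$, entrant 2 has rent zero. It follows that $b_1>0$ almost surely, since otherwise a tiny bid would give her positive rent.

By (1), an entrant $k\ge3$ earns no more from any bid than entrant 2 would, so she cannot profit. The idle entrants affect entrants 1 and 2 only by lowering the reward of a deviation when all bids are zero.

*Suppose that the condition holds.* Entrant 2 wins with probability $s\in[1-1/\rho,1/2]$, and

$$T:=b_1^\rho+b_2^\rho=b_2^\rho/s=w_2^\rho\,\rho^\rho s^{\rho-1}(1-s)^\rho .$$

An entrant of reach at most $w_2$ cannot profit provided that

$$T\ge\max_{b\ge0}\,(w_2b^{\rho-1}-b^\rho)=w_2^\rho(\rho-1)^{\rho-1}/\rho^\rho.$$

It therefore suffices to show that

$$\rho^{2\rho}s^{\rho-1}(1-s)^\rho\ge(\rho-1)^{\rho-1}.$$

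The left side is log-concave in $s$, so we check the endpoints. At $s=1-1/\rho$, it equals $\rho(\rho-1)^{\rho-1}$. At $s=1/2$, it equals

$$2(\rho^2/4)^\rho\ge2(\rho-1)^\rho\ge(\rho-1)^{\rho-1},$$

where the last step uses $\rho\ge3/2$. So the profile is an equilibrium in both cases.

It remains to compare its rents with those of the all-pay continuation. Let $\delta=(2-R)/4$, so that $\varphi(1)\le\delta$. For $z\le1$, put $\psi(z)=\varphi(1/z)\in[0,\delta]$. This is the rent of entrant 2 when $z=w_2/w_1$.

By (3), $\big((1-h)/z\big)'=-\psi/z^2$. Integrating from $z$ to 1 gives

$$1-h(z)=\frac z2+D(z),\qquad D(z)=z\int_z^1\frac{\psi(t)}{t^2}\,dt\in[0,\delta].$$

The rent of entrant 1 is therefore

$$\varphi(z)=\psi(z)+2h(z)-1=(1-z)+\psi(z)-2D(z).$$

Thus every entrant's rent differs from her all-pay rent by an amount in $[-2\delta,\delta]$. Under the all-pay payoffs (2), no deviation from the outcome of DARC is profitable, because the proof of Theorem 2 uses only (2). Under the new continuation, worker $i$ can consequently gain at most

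$$3\delta k_i\bar v_i=\tfrac34(2-R)k_i\bar v_i. \qquad ∎$$
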